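\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Fair Classification and Arbitrary Welfare Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Chen showed that a decision-maker who always prefers the ``more fair'' of two support vector machines violates the Pareto Principle. How far can welfare depart from fairness? We study the regions within which the acceptance rates of $k$ groups can follow, to any precision, an arbitrary continuous curve as the fairness tolerance varies. For the support vector machine, these regions are exactly the ones that satisfy two explicit inequalities in the label frequencies. The same inequalities suffice for a broad class of convex losses, including the logistic loss, and they are vacuous when the labels are balanced. We show that $k$ features are enough and that fewer are not. It follows that at base rate $p$, a stricter constraint can take the good away from a fraction of the population arbitrarily close to $2\min(p,1-p)$ while granting it to no one, and can do so any number of times along one solution path. This fraction is optimal for the hinge and logistic losses. The effects persist in large independent samples, and a version of them holds when the classifier sees the protected attribute.
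\end{abstract}

\section{Introduction}
In the early 1970s, Hugo Sonnenschein asked what the rationality of individual consumers implies about the excess demand of a whole market \cite{sonnenschein}. Badly behaved examples were already known. What he, Mantel and Debreu found was much stronger: apart from continuity, homogeneity and an accounting identity, anything can happen, and it takes only as many consumers as there are goods \cite{mantel,debreu}. Fair machine learning faces a similar question. A regulator chooses a tolerance $\eps$ for disparity, a learner minimizes loss subject to it, and some people receive loans or jobs. What does the learner's optimality imply about how their welfare depends on $\eps$?

Hu and Chen \cite{huchen} showed that the dependence need not be monotone. Along the solution path of a fairness-constrained support vector machine (SVM), a stricter classifier can be Pareto dominated by a looser one. Their argument compares neighboring breakpoints of the path, at which a single individual changes status. It leaves open whether such violations are small fluctuations around an orderly trend. How many people can lose at once, and how often? Does it help to change the loss, to use few features, to collect more data, or to let the classifier see group membership?

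We call a region of welfare vectors \emph{free} if every continuous curve in it is, to any precision, the welfare path of some dataset with prescribed group and label frequencies. In Section 3, we derive two inequalities that every free region of the SVM must satisfy. In Section 4, we work in the opposite direction and construct a population whose welfare follows any curve that these inequalities allow.

Section 5 contains the main results. Theorem \ref{thm:main} characterizes the free regions of the SVM. It also shows that these regions are free for every loss in a class that includes the logistic, exponential and squared hinge losses, and it identifies the number of features required. When half of the labels are positive, \emph{every} pair of continuous welfare curves for two groups arises with two features. Theorem \ref{thm:pareto} then gives the exact size of the worst Pareto violation for the hinge and logistic losses. The domination holds person by person, and with balanced labels nearly everyone is strictly harmed.

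\subsection{Related Work}
The closest work is that of Hu and Chen \cite{huchen}, from whom we take the model and the question. They prove that the dual path of the fair SVM is piecewise linear, give conditions for local Pareto violations, and exhibit violations on the Adult dataset. They also suggest that the analysis carries over to other convex programs. Nachum and Jiang \cite{nachum} show that an individual's prediction need not be monotone in the tolerance. The general conflict between non-welfarist criteria and the Pareto Principle goes back to Kaplow and Shavell \cite{kaplow}. These works establish that monotonicity or the Pareto Principle can fail. To our knowledge, the range of possible failures has not been characterized before.

A second line of research studies optimal decisions over all classifiers. When the protected attribute is available, equalizing acceptance rates weakly helps the disadvantaged group \cite{benporat}, and the effect is monotone in the tolerance \cite{rolf,yang}. Yang, Chang and Chen \cite{yang} also characterize when an attribute-blind Bayes classifier lowers the rates of both groups. Corollary \ref{cor:aware} shows that the guarantees for attribute-aware classifiers do not carry over to linear classifiers trained under the convex constraints of Zafar et al.\ \cite{zafar} and Donini et al.\ \cite{donini}. Those constraints are known to be loose proxies for parity \cite{lohaus} and to be sensitive to distant points \cite{yao}. We make use of this sensitivity, but the harms we find can occur even while the true disparity falls to zero.

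Our techniques have several sources. Moving an optimum with a small amount of training data is the idea behind poisoning attacks and influence functions \cite{biggio,koh}; here one perturbation must move a continuum of optima to separate targets. Lemma \ref{lem:stable} is a standard convexity argument \cite{hjort}, Lemma \ref{lem:dense} adapts Cybenko's proof of universal approximation \cite{cybenko}, and Proposition \ref{prop:dim} uses Dudley's sampling argument \cite{dudley} and an argument in the style of Radon's theorem. Results similar in spirit exist for the number of bends in SVM regularization paths \cite{gartner} and for the shapes of generalization curves \cite{descent}.

\section{Problem Formalization}
A dataset describes $n$ individuals. Individual $i$ has features $x_i\in\R^d$, a protected attribute $z_i\in\{0,1\}$, a label $y_i\in\{-1,+1\}$, and a \emph{cell} $g_i\in[k]$. Cells are the units whose welfare we record. In the basic case they are the two protected groups, but they may also be intersectional groups or the four pairs $(z,y)$. A classifier with score $f(x)=\theta\cdot x+b$ \emph{accepts} $i$ if $f(x_i)>0$. The welfare $W_g$ of cell $g$ is the fraction of its members who are accepted.

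\begin{definition}
A loss $\ell:\R\to[0,\infty)$ is \emph{admissible} if it is convex and nonincreasing, and $\ell(t)=\ell(0)-\ell_1t+\frac12\ell_2t^2+o(t^2)$ as $t\to0$ for some $\ell_1>0$ and $\ell_2\ge0$.
\end{definition}

The hinge, logistic, exponential and squared hinge losses are admissible. We normalize so that $\ell_1=1$ and $\inf\ell=0$, and we write $\ell'$ for the right derivative. Throughout, we fix an admissible loss and a constant $C>0$. For $\eps\in[0,\infty]$, an \emph{$\eps$-fair solution} is a minimizer in
\begin{equation}\label{eq:erm}
P(\eps)=\min_{\theta,b}\Big\{\frac{\|\theta\|^2}{2Cn}+\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big)\ :\ |u\cdot\theta|\le\eps\Big\},
\qquad u=\frac1n\sum_{i=1}^n\psi(z_i,y_i)\,x_i .
\end{equation}
All of our results hold for both of the following choices of $\psi$. The first is $\psi=z-\bar z$, which bounds the covariance between attribute and score \cite{zafar}. With the hinge loss, this is the program of \cite{huchen} with its objective divided by $Cn$. The second makes $u\cdot\theta$ the mean score of the positively labeled members of group $1$ minus that of group $0$ \cite{donini}. In both cases $\psi$ depends continuously on the frequencies of the pairs $(z,y)$, and $\psi(1,+1)>0>\psi(0,+1)$.

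Solutions exist whenever both labels occur. They need not be unique, and our statements cover all of them. The function $P$ is convex and nonincreasing, with $0\le P\le\ell(0)$.

A \emph{profile} is a distribution $\pi$ of $(g,z,y)$ under which every cell and every pair $(z,y)$ has positive probability. Let $\pi_g^{\pm}$ be the probability of cell $g$ with label $\pm1$, let $\pi_g=\pi_g^++\pi_g^-$, and let $p=\sum_g\pi_g^+$ be the \emph{base rate}. We hold the profile fixed and let the features vary. Curves on $[0,1]$ are extended to $[0,\infty]$ by their value at $1$.

\begin{definition}\label{def:free}
A path-connected set $R\subseteq[0,1]^k$ is \emph{free} if, for every continuous $w:[0,1]\to R$ and every $\delta>0$, there is a dataset whose profile is within $\delta$ of $\pi$ in total variation and on which
\[
|W_g-w_g(\eps)|\le\delta\qquad\text{for all } g\in[k], \text{ all } \eps\in[\delta,\infty], \text{ and every $\eps$-fair solution.}
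\]
It is \emph{fully free} if this holds with $\eps\in[0,\infty]$. We add ``with $d$ features'' if the datasets can always be taken in $\R^d$.
\end{definition}

Both notions cover the unconstrained classifier, $\eps=\infty$. Full freedom also covers the strictest constraint, $\eps=0$.

Let $\overline w_g$ and $\underline w_g$ be the supremum and infimum of the $g$th coordinate on $R$. The condition that will characterize freedom is
\begin{equation}\label{eq:star}
\sum_{g}\big(\pi_g\overline w_g-\pi_g^+\big)_+\le p
\qquad\text{and}\qquad
\sum_{g}\big(\pi_g^+-\pi_g\underline w_g\big)_+\le 1-p. \tag{$\star$}
\end{equation}
The first sum counts the false positives needed to bring each cell to its best outcome in $R$. The second counts the false negatives needed to bring each cell to its worst. If $p=\frac12$, the whole cube $[0,1]^k$ satisfies \eqref{eq:star}.

\section{Restrictions that Optimality Places on Welfare}
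We begin with what cannot happen. Two facts are responsible: the intercept is unconstrained, and a solution that is feasible at one tolerance remains feasible at every larger one.

\begin{lemma}\label{lem:weights}
Let $f^*$ be an $\eps$-fair solution with margins $m_i^*=y_if^*(x_i)$. There are weights $\mu_i\ge0$ with $-\mu_i\in\partial\ell(m_i^*)$ and $\sum_i\mu_iy_i=0$ such that, for every $\eps'\le\eps$ and every $\eps'$-fair solution with margins $m_i$,
\[
P(\eps')-P(\eps)\ \ge\ \frac1n\sum_i D_i,\qquad D_i=\ell(m_i)-\ell(m_i^*)+\mu_i(m_i-m_i^*)\ge0 .
\]
\end{lemma}

\begin{proof}
At $v^*=(\theta^*,b^*)$, the objective has a subgradient $\Gamma=(\theta^*/(Cn),0)-\frac1n\sum_i\mu_iy_i(x_i,1)$ with $\Gamma\cdot(v-v^*)\ge0$ for all feasible $v$. Since $b$ is unconstrained, the last coordinate of $\Gamma$ vanishes. An $\eps'$-fair solution $v=(\theta,b)$ is feasible, and
\[
P(\eps')-P(\eps)=\Gamma\cdot(v-v^*)+\frac{\|\theta-\theta^*\|^2}{2Cn}+\frac1n\sum_iD_i. \qedhere
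\]
\end{proof}

The balance of the weights limits what any one solution can do.

\begin{proposition}\label{prop:range}
Suppose that $|\ell'|\le2$, as holds for the normalized hinge and logistic losses. On a dataset with base rate $p$, every $\eps$-fair solution accepts a fraction of the population between $\max(0,2p-1)$ and $\min(1,2p)$.
\end{proposition}

\begin{proof}
Correctly classified individuals have $\mu_i\le1$, and the others have $1\le\mu_i\le2$. In terms of the numbers of true and false positives and negatives,
\[
\mathrm{FP}\le\sum_{y_i=-1}\mu_i=\sum_{y_i=+1}\mu_i\le\mathrm{TP}+2\,\mathrm{FN}.
\]
Hence $\mathrm{TP}+\mathrm{FP}\le2pn$. Exchanging the labels gives $\mathrm{TN}+\mathrm{FN}\le2(1-p)n$.
\end{proof}

The inequality in Lemma \ref{lem:weights} links different tolerances. A path that returns to the same outcomes many times must complete one round at almost no change in the objective, and during that round a single set of weights has to account for all of the errors.

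\begin{proposition}\label{prop:necessary}
For the hinge loss, every free set satisfies \eqref{eq:star}.
\end{proposition}

\begin{proof}
Fix $w^1,\dots,w^k\in R$ and an integer $N$. Divide $[\frac12,1]$ into $N$ intervals, and choose a curve in $R$ that visits all $k$ points in each of them. Take a dataset as in Definition \ref{def:free}, with $\delta<\frac12$. Since $0\le P\le1$, there is an interval over which $P$ falls by at most $1/N$. Choose solutions at the $k$ visits in this interval, and apply Lemma \ref{lem:weights} at its right endpoint.

For the hinge loss, $\mu_i\in[0,1]$ and $\ell(m_i^*)=\mu_i(1-m_i^*)$. If $m_i\le0$, then $D_i=(1-\mu_i)(1-m_i)\ge1-\mu_i$. Let $A$ be the set of negatively labeled individuals accepted by at least one of the $k$ solutions. Summing over these solutions gives $\sum_{i\in A}(1-\mu_i)\le kn/N$, so
\[
|A|\le\sum_{y_i=-1}\mu_i+\frac{kn}N=\sum_{y_i=+1}\mu_i+\frac{kn}N\le\#\{i:y_i=+1\}+\frac{kn}N .
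\]
Every member of cell $g$ accepted at the visit to $w^g$ is either positively labeled or in $A$. Dividing by $n$ and letting $\delta\to0$, we obtain $\sum_g(\pi_gw^g_g-\pi_g^+)_+\le p+k/N$. Letting $N\to\infty$ and then $w_g^g\to\overline w_g$ gives the first inequality. The second follows in the same way from the positively labeled individuals who are rejected.
\end{proof}

\section{A Construction that Traces any Welfare Curve}
We now show that inside a region satisfying \eqref{eq:star}, no further restriction exists. We set aside a \emph{swing} population with equally many positive and negative labels, and we classify everyone else correctly. The next Proposition says that the accepted share of the swing population in each cell can be any continuous function of $\eps$.

\begin{proposition}\label{prop:build}
Let $0\le\sigma_g^\pm\le\pi_g^\pm$ with $\sum_g\sigma_g^+=\sum_g\sigma_g^->0$. Let $c:[0,1]\to[0,1]^k$ be continuous, and put
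\begin{equation}\label{eq:w}
w_g(\eps)=\frac{\pi_g^+-\sigma_g^++(\sigma_g^++\sigma_g^-)\,c_g(\eps)}{\pi_g}.
\end{equation}
Let $0<\delta<\frac14$, and let $(r,\alpha)$ be either $(1,\delta)$ or $(2,0)$. There is a distribution with profile $\pi$ and bounded features in $\R^{k+r-1}$ such that, almost surely, an independent sample of every sufficiently large size has the following properties for tolerances in $[\alpha,\infty]$.
\begin{enumerate}
\item[(i)] Every $\eps$-fair solution has $|W_g-w_g(\eps)|\le3\delta$ for all $g$.
\item[(ii)] Within each cell, the sets accepted by any two solutions, at any two tolerances, are nested.
\item[(iii)] $P(\eps)>P(\eps')$ whenever $\eps<\eps'$ and $\eps\le1-2\delta$.
\end{enumerate}
Suppose in addition that the cells are the protected groups and that $\sigma_g^+=\sigma_g^->0$ for both. Then the last feature can be taken to be $z$, provided that each tolerance $\eps$ in \eqref{eq:erm} is replaced by $K\eps$ for a suitable constant $K$.
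\end{proposition}

We refer to the last statement as the \emph{aware case}.

\subsection{Three Lemmas}
We state the tools here and leave their proofs to the Appendix. The first says that solution paths move little when the program is perturbed.

\begin{lemma}\label{lem:stable}
Let $F_n,F:\R^D\to\R$ be convex with $F$ coercive, and let $u_n\to u\neq0$. Let $S(\eps)$ be the set of minimizers of $F$ on $\{|u\cdot v|\le\eps\}$, and define $S_n(\eps)$ from $F_n$ and $u_n$ likewise. Suppose that $F_n\to F$ uniformly on an open set containing $S(\eps)$ for all $\eps\in[\alpha,\infty]$, where $0\le\alpha\le\infty$.
\begin{enumerate}
\item[(a)] If $\eps_n\to\eps$ in $[\alpha,\infty]$ and $v_n\in S_n(\eps_n)$, then $\operatorname{dist}(v_n,S(\eps))\to0$.
\item[(b)] If a relatively open subset of $[\alpha,\infty]\times\R^D$ contains the graph of $S$, then it contains the graph of $S_n$ for all large $n$.
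\end{enumerate}
\end{lemma}

The second says that by spreading points over different scales, we can make their pull on an intercept an arbitrary function of a slope $s$.

\begin{lemma}\label{lem:dense}
Let $I\subset(0,\infty)$ be a compact interval. The functions $s\mapsto\int\ell'(as)\varphi(a)\,da$, with $\varphi\in C_c^\infty(0,\infty)$ and $\int\varphi=0$, are dense in $C(I)$.
\end{lemma}

The third supplies curvature, which the loss itself may lack. For a smooth, compactly supported density $\rho$, let $G_\rho(s,b)=\int\ell(as+b)\rho(a)\,da$. This function is convex. For $s>0$ it equals $s^{-1}\int\ell(\tau)\rho((\tau-b)/s)\,d\tau$, so it is smooth there.

\begin{lemma}\label{lem:anchor}
Let $0<\delta<\frac14$ and $J=[\delta/2,3]$. There is a smooth probability density $\rho$, compactly supported in $\R\setminus\{0\}$, such that $h(s)=G_\rho(s,0)$ has $h'(1)=0$, and such that $h''(s)>0$ and $\partial_b^2G_\rho(s,0)>0$ for all $s\in J$.
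\end{lemma}

\subsection{Steering the Solution Path}
In the construction, one slope $s_1$ increases with $\eps$ and acts as a clock. Most swing individuals sit close to the decision boundary, where their pulls cancel to first order. A few others then move the cutoff of each cell according to the reading of the clock.

\begin{proof}[Proof of Proposition \ref{prop:build}]
Write $x=(a,q)\in\R^r\times\R^{k-1}$, and record $q$ by $\lambda=(q_1,\dots,q_{k-1},1-\sum_jq_j)$. Every $\lambda\in\R^k$ whose entries sum to one arises in this way. Parameterize classifiers by $(s,\beta)\in\R^r\times\R^k$, with $\theta=(s,\beta_1-\beta_k,\dots,\beta_{k-1}-\beta_k)$ and $b=\beta_k$. The score is then
\[
f(x)=s\cdot a+\beta\cdot\lambda .
\]
Define $u_0$ by $u_0\cdot\theta=s_1$ if $r=1$, and by $u_0\cdot\theta=2s_1-s_2$ if $r=2$. In Steps 1--3 we minimize the expected loss of the swing population under the constraint $|u_0\cdot\theta|\le\eps$. Steps 4 and 5 pass to the true program. We write $e_1,e_2,\dots$ for standard basis vectors, and we take $J$, $\rho$ and $h$ from Lemma \ref{lem:anchor}.

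\medskip\noindent\emph{Step 1: The swing population.}
Draw $(g,z,y)$ from $\pi$, and declare the individual swing with probability $\sigma_g^y/\pi_g^y$. Let $\E$ denote expectation conditional on being swing, so that $\E y=0$. The vector $\Delta=\E[ye_g]$ has entries summing to zero, and $\|\Delta\|_1\le1$.

Give each swing individual an independent uniform \emph{rank} $t\in[0,1]$ and an independent uniform index $j\in[k]$. In the aware case, take $j=g$ instead, and note that $\Delta=0$. Either way, $j$ is independent of $y$ and takes each value with some probability $\omega_j>0$. Set
\[
\kappa=\delta/6,\qquad T=3+2/\kappa,\qquad \Lambda=e_j-y\Delta/\kappa .
\]
The entries of $\Lambda$ sum to one, and
\begin{equation}\label{eq:cancel}
\E[ye_g]+\kappa\,\E[y\Lambda]=0 .
\end{equation}
Independently of everything so far, give the individual one of the following roles.
\begin{center}
\begin{tabular}{llll}
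\toprule
Role & Relative frequency & $a$ & $\lambda$\\
\midrule
ranked & $1$ & $-\eta t\,e_1$ & $e_g$\\
counterweight & $\kappa$ & $\eta T\,e_1$ & $\Lambda$\\
anchor $i$, for each $i\le r$ & $\kappa$ & $yA\,e_i$ with $A\sim\rho$ & $e_j$\\
steerer & $\eta M$ & $yA\,e_1$ with $A\sim\rho_{j,y}$ & $e_j$\\
\bottomrule
\end{tabular}
\end{center}
The constant $M$ and the probability densities $\rho_{j,\pm}\in C_c^\infty(0,\infty)$ will be chosen in Step 3, and $\eta>0$ after them. Up to a positive factor, the expected loss is
\begin{align*}
F_\eta(s,\beta)={}&\E\,\ell\big(y(\beta_g-\eta ts_1)\big)+\kappa\,\E\,\ell\big(y(\beta\cdot\Lambda+\eta Ts_1)\big)+H(s,\beta)\\
&+\frac{\eta M}2\sum_j\omega_j\big(G_{\rho_{j,+}}(s_1,\beta_j)+G_{\rho_{j,-}}(s_1,-\beta_j)\big),
\end{align*}
where the anchors contribute
\[
H(s,\beta)=\frac\kappa2\sum_{i\le r}\sum_j\omega_j\big(G_\rho(s_i,\beta_j)+G_\rho(s_i,-\beta_j)\big).
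\]

\medskip\noindent\emph{Step 2: The path at $\eta=0$.}
By convexity, $H(s,\beta)\ge\kappa\sum_ih(s_i)$. Equality holds at $\beta=0$, and only there if $s_1\in J$. Thus $H$ has a unique minimizer and, being convex, is coercive. So is every $F_\eta\ge H$. From $\ell(\tau)\ge\ell(0)-\tau$ and \eqref{eq:cancel}, we have $F_0\ge(1+\kappa)\ell(0)+H$, again with equality at $\beta=0$. The constrained minimizer of $F_0$ is therefore $(s(\eps),0)$, where $s(\eps)$ minimizes $\sum_ih(s_i)$ under the constraint.

If $r=1$, then $s(\eps)=\min(\eps,1)$. If $r=2$ and $\eps\ge1$, then $s(\eps)=(1,1)$. If $r=2$ and $\eps\le1$, the equation
\[
h'(s_1)+2h'(2s_1-\eps)=0
\]
has a unique root in $[\frac{1+\eps}2,1]$, because its left side is increasing there, is at most $0$ at the left endpoint, and is at least $0$ at the right one. Put $s_2=2s_1-\eps\in[1,2]$. Then $(h'(s_1),h'(s_2))=-h'(s_2)\,(2,-1)$ with $h'(s_2)\ge0$, which is the optimality condition. The implicit function theorem gives $ds_1/d\eps=2h''(s_2)/(h''(s_1)+4h''(s_2))>0$.

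In all cases, for $\eps\in[\alpha,\infty]$, the point $s(\eps)$ lies in the interior of $J^r$ and is the unique minimizer, since $h''>0$ on $J$. It is continuous in $\eps$ and has $u_0\cdot\theta=\min(\eps,1)$. Its first coordinate is strictly increasing on $[\alpha,1]$.

\medskip\noindent\emph{Step 3: Steering.}
Substitute $\beta=\eta\zeta$. The scores of ranked individuals and counterweights are $O(\eta)$, so we may use the expansion of $\ell$ at $0$, and their terms of order $\eta$ that involve $\zeta$ cancel by \eqref{eq:cancel}. The other terms are smooth. Hence, uniformly for $s\in J^r$ and bounded $\zeta$,
\begin{equation}\label{eq:limit}
\frac{F_\eta(s,\eta\zeta)-F_\eta(s,0)}{\eta^2}\ \longrightarrow\ Q_s(\zeta)-Q_s(0)+\Phi(s_1)\cdot\zeta\qquad(\eta\to0),
\end{equation}
where
\begin{align*}
Q_s(\zeta)&=\frac{\ell_2}2\,\E(\zeta_g-ts_1)^2+\frac{\kappa\ell_2}2\,\E(\zeta\cdot\Lambda+Ts_1)^2+\frac\kappa2\sum_{i\le r}\partial_b^2G_\rho(s_i,0)\sum_j\omega_j\zeta_j^2,\\
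\Phi_j(s_1)&=\frac{M\omega_j}2\int\ell'(as_1)\,(\rho_{j,+}-\rho_{j,-})(a)\,da .
\end{align*}
The quadratic $Q_s$ is strongly convex, uniformly over $s\in J^r$. It does not depend on $M$ or on the $\rho_{j,\pm}$.

We would like the limit in \eqref{eq:limit}, at $s=s(\eps)$, to be minimized by $\zeta=s_1(\eps)c(\eps)$. This requires
\begin{equation}\label{eq:force}
\Phi(s_1(\eps))=-\nabla Q_{s(\eps)}\big(s_1(\eps)c(\eps)\big).
\end{equation}
By Step 2, the right side is a continuous function of $s_1(\eps)$ on the interval $I=s_1([\alpha,1])$. Lemma \ref{lem:dense} provides $\varphi_1,\dots,\varphi_k$, each of integral zero, that approximate its coordinates uniformly. Choose a probability density $\chi\in C_c^\infty(0,\infty)$ that is positive on their supports, and put $\rho_{j,\pm}=\chi\pm\varphi_j/(M\omega_j)$. For large $M$ these are probability densities, and $\Phi_j(s_1)=\int\ell'(as_1)\varphi_j(a)\,da$. So \eqref{eq:force} can be met with arbitrarily small uniform error. By strong convexity, we can fix these choices so that the minimizer $\zeta(\eps)$ of the limit satisfies
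\begin{equation}\label{eq:target}
\big|\zeta_j(\eps)/s_1(\eps)-c_j(\eps)\big|<\delta\qquad\text{for all $j$ and all }\eps\in[\alpha,\infty].
\end{equation}

Let $O$ be the relatively open set of triples $(\eps,s,\beta)$ with $\eps\in[\alpha,\infty]$ and
\[
s\in\operatorname{int}J^r,\qquad |u_0\cdot\theta-\min(\eps,1)|<\delta,\qquad\Big|\frac{\beta_j}{\eta s_1}-c_j(\eps)\Big|<\delta\ \text{ for all }j .
\]
Call a program \emph{good} if all of its solutions, at all tolerances in $[\alpha,\infty]$, lie in $O$. We claim that $F_\eta$ is good for small $\eta$. If not, take $\eta_n\to0$ and offending solutions $(s^n,\beta^n)$ at tolerances $\eps_n$, where by compactness we may assume $\eps_n\to\eps$. Since $F_{\eta_n}\to F_0$ locally uniformly, Lemma \ref{lem:stable}(a) gives $s^n\to s(\eps)$. The constraint does not involve $\beta$, so $\beta^n/\eta_n$ minimizes the left side of \eqref{eq:limit} at $s=s^n$. The unconstrained case of the same Lemma gives $\beta^n/\eta_n\to\zeta(\eps)$. By \eqref{eq:target}, the solutions satisfy the conditions defining $O$ for large $n$, a contradiction.

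Fix $\eta$ so small that $F_\eta$ is good, that $\eta M\le\delta/4$, and that $6\eta<|A|\delta/2$ on the supports of $\rho$ and of all $\rho_{j,\pm}$. On $O$ we have $|\beta_j|<2\eta s_1<6\eta$. The score of an anchor or steerer therefore has the sign of $yA$. Counterweights are accepted, because $T>2\|\Lambda\|_1$. A ranked member of cell $g$ is accepted exactly when
\begin{equation}\label{eq:cutoff}
t<\beta_g/(\eta s_1).
\end{equation}

\medskip\noindent\emph{Step 4: The rest of the population and the true constraint.}
All parameters occurring in $O$ lie in the bounded open set $U=\operatorname{int}J^r\times(-6\eta,6\eta)^k$, on which $s_1>\delta/2$. Give each non-swing individual the features $a=yLe_1$ and $\lambda=e_g$. As $L\to\infty$, their loss tends to $0$ uniformly on $U$. By Lemma \ref{lem:stable}(b), we can fix $L$ so that the expected loss of the whole population is good and these individuals are correctly classified on $U$. This expected loss is still coercive.

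Let $u'$ be the population mean of $\psi(z,y)x$. To turn it into $u_0$, select each positively labeled individual independently with probability $\nu$, and shift her features by $\xi_z/\nu$. This adds $\gamma_0\xi_0+\gamma_1\xi_1$ to $u'$, where $\gamma_z=\pi(z,+1)\psi(z,+1)$, whatever the value of $\nu$. Choose vectors $\xi_0,\xi_1$ with $\gamma_0\xi_0+\gamma_1\xi_1=u_0-u'$. Since $\gamma_1>0>\gamma_0$, we can add large positive multiples of $e_1$ to both without changing this sum, and so arrange that $\theta\cdot\xi_z\ge1$ on $U$.

On $U$, a shift can only lower an individual's loss, so the expected loss changes by $O(\nu)$ uniformly. Everywhere, it is at least $1-\nu$ times its former value, so it remains coercive. By Lemma \ref{lem:stable}(b), we can fix $\nu\le\delta/4$ so that the program is good and all shifted individuals are accepted on $U$. Its true constraint vector is now $u_0$.

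In the aware case, every individual has $\lambda=e_g$. Numbering the cells so that $g=1$ means $z=1$, the last feature is $z$. We keep it so by shifting only the first $r$ features. The last coordinate $u''$ of the constraint vector then depends on the profile alone, and for any $K$ we can make the constraint vector equal to $Ku_0+u''e_{r+1}$. At tolerance $K\eps$, the constraint reads $|(u_0+u''e_{r+1}/K)\cdot\theta|\le\eps$. Using Lemma \ref{lem:stable}(b), we first fix $K$ so large that the unshifted program is good under this constraint and that $|u''\theta_{r+1}|/K<\delta/2$ on $U$. We then choose $\xi_0$, $\xi_1$ and $\nu$ as before. Outside the aware case, put $K=1$.

\medskip\noindent\emph{Step 5: Sampling.}
The distribution has profile $\pi$ and bounded features. By the strong law of large numbers, almost surely the vector $u$ in \eqref{eq:erm} converges to its population value, and the objective converges to the expected loss at every rational parameter. Finite convex functions that converge on a dense set converge uniformly on compact sets \cite[Theorem 10.8]{rockafellar}. By Lemma \ref{lem:stable}(b), the sample program is good for all large $n$.

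On $O$, only the unshifted ranked individuals can change outcome, and they do so according to \eqref{eq:cutoff}. This proves (ii). If all swing individuals were ranked, nobody were shifted, and the cutoff were $c_g(\eps)$, the acceptance probability in cell $g$ would be exactly $w_g(\eps)$. The other roles and the shifts alter it by at most $3\kappa+\eta M+\nu\le\delta$, and the error in the cutoff alters it by at most $\delta$. By the Glivenko--Cantelli theorem, the sampling error is eventually at most $\delta$, uniformly in the cutoff. This proves (i).

Finally, for large $n$, every unconstrained solution has $u\cdot\theta/K>1-2\delta$. So $P(K\eps)>P(\infty)$ for $\eps\le1-2\delta$. Since $P$ is convex, nonincreasing and eventually equal to $P(\infty)$, (iii) follows.
\end{proof}

\section{Welfare Paths of Fairness Constraints}
We now combine the two preceding Sections. We first settle which regions are free and how many features they require, and we then return to the Pareto Principle.

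\subsection{Characterizing the Free Regions}
The construction uses one feature per cell, and one more to reach $\eps=0$. Neither count can be lowered.

\begin{proposition}\label{prop:dim}
If a set with nonempty interior in $\R^k$ is free with $d$ features, then $d\ge k$. If $[0,1]^k$ is fully free with $d$ features, then $d\ge k+1$.
\end{proposition}

The proof is in the Appendix. The first claim holds because halfspaces in $\R^d$ produce only about $N^d$ allocations that differ pairwise on a fraction $1/N$ of the population, whereas a free region requires about $N^k$. The second holds because the solution at $\eps=0$ is orthogonal to $u$, while the whole path lies on one side of that hyperplane.

\begin{theorem}\label{thm:main}
Fix a profile with $k$ cells, and let $R\subseteq[0,1]^k$ be path-connected.
\begin{enumerate}
\item[(a)] For the hinge loss, $R$ is free if and only if it satisfies \eqref{eq:star}.
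\item[(b)] For every admissible loss, if $R$ satisfies \eqref{eq:star}, then it is free with $k$ features and fully free with $k+1$. If $R$ has nonempty interior, it is not free with fewer than $k$.
\item[(c)] For every admissible loss, if $p=\frac12$, then $[0,1]^k$ is free with $d$ features if and only if $d\ge k$, and fully free with $d$ features if and only if $d\ge k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:star}, and begin with $\sigma_g^-=(\pi_g\overline w_g-\pi_g^+)_+$ and $\sigma_g^+=(\pi_g^+-\pi_g\underline w_g)_+$. Then $\sigma_g^\pm\le\pi_g^\pm$. Together with \eqref{eq:star}, this shows that each of the two families sums to at most $\min(p,1-p)$. Increase them, keeping $\sigma_g^\pm\le\pi_g^\pm$, until both sums equal $\min(p,1-p)$. Now
\[
R\subseteq\prod_g\Big[\frac{\pi_g^+-\sigma_g^+}{\pi_g},\ \frac{\pi_g^++\sigma_g^-}{\pi_g}\Big],
\]
so every continuous curve in $R$ has the form \eqref{eq:w}. Proposition \ref{prop:build}, with $\delta/3$ in place of $\delta$, gives the first claim of (b). The converse in (a) is Proposition \ref{prop:necessary}, and the lower bounds on $d$ are Proposition \ref{prop:dim}. For (c), the cube satisfies \eqref{eq:star}, and appending features that are identically zero changes nothing.
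\end{proof}

For the logistic loss with $k=1$, condition \eqref{eq:star} is also necessary, since it then says that $R$ lies in the interval of Proposition \ref{prop:range}.

One might hope that a classifier with a separate threshold for each group would behave better. The next result shows that it need not.

\begin{corollary}\label{cor:aware}
Let the cells be the protected groups, with base rates $p_0$ and $p_1$. For every admissible loss, every $\delta>0$, and all continuous curves
\[
w_z:[0,1]\to[\max(0,2p_z-1),\ \min(1,2p_z)],\qquad z\in\{0,1\},
\]
there are a constant $K$ and a dataset, with profile within $\delta$ of $\pi$, whose features are $z$ and one real number, such that every $K\eps$-fair solution with $\eps\in[\delta,\infty]$ has $|W_z-w_z(\eps)|\le\delta$ for both groups.
\end{corollary}

\begin{proof}
Apply the aware case of Proposition \ref{prop:build} with $r=1$ and $\sigma_g^\pm=\min(\pi_g^+,\pi_g^-)$.
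\end{proof}

For example, take $p_0=p_1=\frac12$, $w_0(\eps)=\eps/2$ and $w_1(\eps)=\eps$. Up to the error $\delta$, the unconstrained classifier accepts half of group $0$ and all of group $1$. As the constraint tightens, the true gap in acceptance rates closes steadily, just as the regulator intends. Meanwhile the welfare of the disadvantaged group falls to zero.

\subsection{The Size of Pareto Violations}
Group averages can hide individual gains, so we use a stronger comparison than one between group welfares. Say that a solution is \emph{individually dominated} by another if the second has a strictly smaller objective, accepts everyone whom the first accepts, and accepts further members of both protected groups. Those further members are the ones \emph{harmed}. Every welfare function that is strictly increasing in each person's outcome prefers the second solution, and so does the learner.

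\begin{theorem}\label{thm:pareto}
Fix an admissible loss, a profile with base rate $p$ whose cells are the protected groups, an integer $N\ge1$, and $\delta>0$. There are a dataset with two features and profile within $\delta$ of $\pi$, and tolerances
\[
\eps_1<\eps_1'<\eps_2<\eps_2'<\dots<\eps_N<\eps_N'=\infty,
\]
such that for each $m\le N$, every $\eps_m$-fair solution is individually dominated by every $\eps_m'$-fair solution, and the fraction of the population harmed is at least
\[
2\min(p,1-p)-\delta .
\]
With three features, one may take $\eps_1=0$. Conversely, for the hinge and logistic losses, on any dataset with base rate $p$ and any number of features, an individual domination between two solutions harms a fraction at most $2\min(p,1-p)$.
\end{theorem}

\begin{proof}
Let $p_*=\min(p,1-p)$, $\sigma_g^+=p_*\pi_g^+/p$ and $\sigma_g^-=p_*\pi_g^-/(1-p)$. Place the finite tolerances in $[\frac14,\frac12]$, or take $\eps_1=0$ when $r=2$. Choose a continuous curve $c$ equal to $(0,0)$ at each $\eps_m$ and to $(1,1)$ at each $\eps_m'$. Apply Proposition \ref{prop:build} with a small accuracy $\delta'$.

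By (i), the welfare of cell $g$ at $\eps_m'$ exceeds its welfare at $\eps_m$ by at least $(\sigma_g^++\sigma_g^-)/\pi_g-6\delta'$, which is positive. By (ii), the larger accepted set contains the smaller. By (iii), the objective is strictly smaller at $\eps_m'$. As the sample grows, the fraction harmed is at least $\sum_g(\sigma_g^++\sigma_g^-)-6\delta'-o(1)=2p_*-6\delta'-o(1)$.

For the converse, the fraction harmed is the difference between two overall acceptance rates. By Proposition \ref{prop:range}, both lie in an interval of length $2p_*$.
\end{proof}

The individuals whose outcomes change in our construction have scores near zero. For a loss with curvature at the origin, such as the logistic loss, this is unavoidable once large reversals become numerous.

\begin{proposition}\label{prop:confident}
Suppose that $\ell$ is twice continuously differentiable on $[-\tau,\tau]$, with $\ell''\ge\gamma>0$ there. Take solutions at any increasing sequence of tolerances, on any dataset. Averaged over individuals, the number of steps at which a score passes from at least $\tau$ to at most $-\tau$, or the reverse, is at most $\ell(0)/(2\gamma\tau^2)$.
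\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:weights} to each pair of consecutive solutions. An individual who makes such a step has $D_i\ge\int_{-\tau}^{\tau}|m_i-t|\,\ell''(t)\,dt\ge2\gamma\tau^2$. The differences of $P$ sum to at most $\ell(0)$.
\end{proof}

\section{Discussion}
A regulator who tightens a parity constraint may expect that, apart from small fluctuations, welfare moves in a predictable direction. Our results show that the form of the learning problem gives no grounds for this expectation. Within limits set by the label frequencies, the welfare path can be anything, even with two features, a convex program solved exactly, and as much data as one likes. An argument that a stricter tolerance helps some group must therefore draw on facts about the feature distribution at hand.

The scope of these results should be kept in view. They concern the worst case, and they do not say how common such distributions are. The construction places many people near the decision boundary and a few far from it, and we have not bounded the sample size it needs. The constraints are linear in the score. Some condition on the loss is also needed: under the squared loss, which is not monotone, the solution is affine in $\eps$ while the constraint binds, so each outcome changes at most once.

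Two questions remain open when the labels are unbalanced. We have characterized the regions in which the SVM can follow every curve, but not the individual curves that it can follow outside those regions. For other losses with several cells, we have shown that \eqref{eq:star} is sufficient, but not whether it is necessary.

\section{Appendix}
\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
(a) The set $S=S(\eps)$ is nonempty and compact. Fix $v^*\in S$, and let $v_n^*$ be its projection onto $\{|u_n\cdot v|\le\eps_n\}$. Then $\|v_n^*-v^*\|=(|u_n\cdot v^*|-\eps_n)_+/\|u_n\|\to0$.

Suppose that $\operatorname{dist}(v_n,S)\ge\tau>0$ along a subsequence. We may take $\tau$ so small that $F_n\to F$ uniformly on the closed $\tau$-neighborhood of $S$. For large $n$, the segment from $v_n^*$ to $v_n$ contains a point $v_n'$ at distance exactly $\tau$ from $S$. This point is feasible for the $n$th program, and $F_n(v_n')\le F_n(v_n^*)$ by convexity. A limit point $v'$ of the $v_n'$ satisfies $|u\cdot v'|\le\eps$ and $F(v')\le F(v^*)$. So $v'\in S$, although it is at distance $\tau$ from $S$, a contradiction.

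(b) Otherwise, along a subsequence, there are points $(\eps_n,v_n)$ of the graph of $S_n$ outside the open set. By compactness of $[\alpha,\infty]$ and part (a), a further subsequence converges to a point of the graph of $S$. This contradicts openness.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:dense}}
\begin{proof}
The functions in question form a linear subspace of $C(I)$. By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $m$ on $I$ that annihilates them is zero. For such a measure, the function $B(a)=\int\ell'(as)\,dm(s)$ on $(0,\infty)$ is bounded, right-continuous, and orthogonal to every test function of integral zero. It is therefore constant.

On $(0,\infty)$, the right-continuous function $\ell'$ is nondecreasing, with limits $-1$ at $0$ and $0$ at $\infty$. So $t\mapsto1+\ell'(e^t)$ is the distribution function of a probability measure $\Pi$ on $\R$. Let $\tilde m$ be the image of $m$ under $s\mapsto-\log s$. Then
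\[
(\Pi*\tilde m)\big((-\infty,t]\big)=\int\big(1+\ell'(e^ts)\big)\,dm(s)=m(I)+B(e^t).
\]
This is constant in $t$, so $\Pi*\tilde m=0$. The Fourier transform of $\Pi$ is nonzero near the origin, so that of $\tilde m$ vanishes there. Since $\tilde m$ has compact support, its transform is entire and hence vanishes identically. Thus $m=0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:anchor}}
\begin{proof}
The nonnegative measure $d\ell'$ has mass one on $(0,\infty)$, so its support contains some $\tau_0>0$. Since $\ell'$ is nondecreasing and nonpositive, $\ell'<0$ on $(-\infty,\tau_0)$. Choose a probability density $\rho_+\in C_c^\infty(0,\infty)$ that is positive on $\{\tau_0/s:s\in J\}$, and any probability density $\rho_-\in C_c^\infty(-\infty,0)$. As $\rho_+>0$ on $[\tau_0/3,\tau_0]$,
\[
\int a\,\ell'(a)\rho_+(a)\,da<0<\int a\,\ell'(a)\rho_-(a)\,da .
\]
Some mixture $\rho$ of the two, with both weights positive, therefore has $h'(1)=\int a\,\ell'(a)\rho(a)\,da=0$. For $s>0$, integration by parts gives
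\[
\partial_b^2G_\rho(s,0)=\frac1s\int\rho(\tau/s)\,d\ell'(\tau),\qquad
h''(s)=\frac1{s^3}\int\tau^2\rho(\tau/s)\,d\ell'(\tau).
\]
For $s\in J$, both integrands are nonnegative and are positive near $\tau_0$, so both integrals are positive.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:dim}}
\begin{proof}
Suppose that $R$ contains a cube of side $\tau$ and is free with $d$ features. Choose a curve that, during $[\frac12,1]$, visits $N^k$ points of a grid of spacing $\tau/N$. Take a dataset as in Definition \ref{def:free}, with $\delta\le\min(\tau/(4N),\min_g\pi_g/2)$, and choose a solution at each visit. Any two of these solutions differ in the welfare of some cell by at least $\tau/(2N)$. They therefore disagree on a fraction at least $\gamma/N$ of all individuals, where $\gamma=\tau\min_g\pi_g/4$.

Draw $m=\lceil(N/\gamma)(2k\log N+1)\rceil$ individuals independently and uniformly. The probability that some two solutions agree on all of them is at most $N^{2k}e^{-\gamma m/N}<1$. So halfspaces cut at least $N^k$ different subsets from some set of at most $m$ points. Halfspaces in $\R^d$ cut at most $2\sum_{i\le d}\binom{m-1}{i}=O(m^d)$ subsets from $m$ points \cite{cover}. Hence $N^k=O((N\log N)^d)$ as $N\to\infty$, and $d\ge k$.

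Now suppose that $[0,1]^k$ is fully free with $d\le k$ features. Choose a curve that starts at $w(0)=(\frac12,\dots,\frac12)$ and visits every vertex $v\in\{0,1\}^k$, and take a dataset with $\delta=2^{-k-2}$. Let $f_\circ$ be a solution at $\eps=0$, and let $f_v$ be a solution at the visit to $v$. Denote their slopes by $\theta_\circ$ and $\theta_v$. We have $u\ne0$, since otherwise the set of solutions would not depend on $\eps$.

Replacing $u$ by $-u$ if necessary, assume that some unconstrained solution has $u\cdot\theta\ge0$. Then every solution, at every tolerance, has $u\cdot\theta\ge0$. Indeed, from a solution with $u\cdot\theta<0$, a small step toward the unconstrained one would remain feasible. The objective is strictly convex along this segment, so the step would lower it.

Discard from cell $g$ each individual whose outcome under some $f_v$ differs from $v_g$. This removes a fraction at most $2^k\delta=\frac14$ of the cell. The classifier $f_\circ$ accepts more than a quarter of each cell and rejects more than a quarter. Hence $\theta_\circ\ne0$, and the convex hull of the remaining members of cell $g$ contains a point $q_g$ with $f_\circ(q_g)=0$. Moreover, $f_v(q_g)>0$ if $v_g=1$, and $f_v(q_g)\le0$ if $v_g=0$.

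The $k$ vectors $u,\ q_1-q_k,\dots,q_{k-1}-q_k$ are orthogonal to $\theta_\circ$, so they lie in a space of dimension $d-1<k$. There is thus a nontrivial relation
\[
\sum_g a_gq_g=a_0u,\qquad\sum_{g\in[k]}a_g=0,
\]
and we may assume that $a_0\ge0$. Since $u\ne0$, the coefficients $a_1,\dots,a_k$ are not all zero, so one of them is negative. Let $v_g=1$ exactly when $a_g<0$. Then
\[
0>\sum_ga_gf_v(q_g)=a_0\,u\cdot\theta_v\ge0,
\]
a contradiction.
\end{proof}

\end{document}
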